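# A Short Proof That a Stratified Population on a Quasi-Concave Hill Has a Unique Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal and Tallapragada showed that a stratified population with smooth, strictly concave payoffs has exactly one Nash equilibrium, the social optimum, if its network is a quasi-concave hill. In this paper, we give a two-paragraph proof of their theorem. Given two distinct equilibria, we follow a single path and find an edge on which one of them violates the equilibrium condition. The proof uses no auxiliary lemma and no Lagrange multipliers, and it needs only one derivative of the payoffs. We then recover their bounds on the social utility at equilibrium limit points of their three dynamics on a general network.

## I. Introduction

When agents can move only along the edges of a network, a population may come to rest far from the social optimum, at a state that depends on where it started. It is therefore useful to know on which networks this cannot happen. Mandal and Tallapragada [1, Theorem 3.6] identified such a class for payoffs with diminishing returns and called its members *quasi-concave hills*. In this paper, we look for the most direct proof of that theorem.

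### A. Literature Survey

The link between equilibria and maximizers of a potential is classical in traffic assignment [2] and population games [3]. Reference [4] studies population dynamics in which a graph limits the revisions available to an agent. The model considered here was introduced for quadratic payoffs in [5] and for strictly concave payoffs in [6]. Its equilibria may leave nodes empty, and empty nodes can separate the population from better ones. Thus, connectivity alone does not give uniqueness [6, Example 3.6].

The closest work is [1], which contains the only proof of the theorem that we know. That proof first establishes a monotonicity property of quasi-concave paths and deduces that all occupied nodes have the same payoff density. It then constructs multipliers for the Karush–Kuhn–Tucker (KKT) conditions. Existence of an equilibrium comes from [6]. The work also has a journal version and a related thesis [7], of which we have seen only the abstracts. Our comparisons and theorem numbers refer to the arXiv version.

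### B. Contribution

We prove [1, Theorem 3.6] in full, including existence and optimality, directly from the definitions.

Three ingredients are borrowed. Testing a maximizer by a small transfer of mass is classical [2], [3]. Comparing two equilibria at nodes where each exceeds the other is a standard device for congestion games on parallel links. The observation that a sufficiently attractive node next to an occupied one cannot be empty appears in the proof of [1, Lemma 3.5].

Our contribution is to compare every node of a path with *one fixed threshold*, obtained from the two supposed equilibria. This removes the monotonicity lemma, the equal density lemma and the KKT argument.

For completeness, we also derive the bounds of [1, Theorems 4.3 and 4.15]. The constructions and the plan of that derivation are those of [1].

### C. Organization

Section II describes the model. Section III states the main theorem and compares the two proofs. Section IV treats the bounds, and Section V concludes. The proof of the main theorem is in Appendix A and uses nothing about the dynamics. The remaining proofs are in Appendix B.

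### D. Notation and Definitions

For a finite set $\mathcal V$, a vector $x\in\mathbb R^{\mathcal V}$ and $T\subseteq\mathcal V$, we write $x_T:=\sum_{i\in T}x_i$. For $\rho\ge0$, we let $\mathcal S_\rho:=\{x\in\mathbb R^{\mathcal V}\mid x\ge0,\ x_{\mathcal V}=\rho\}$. We set $[s]_+:=\max\{s,0\}$. Derivatives at the ends of an interval are one-sided. In a directed graph, $i$ *reaches* $j$ if $i=j$ or there is a directed path from $i$ to $j$.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite undirected graph, and let $\mathcal N^i$ be the set of neighbors of node $i$. A population of mass $\rho\ge0$ has state $x\in\mathcal S_\rho$. Node $i$ has a *cumulative payoff* $p_i:[0,\max\{1,\rho\}]\to\mathbb R$. We assume the following throughout.

**(A1)** Each $p_i$ is differentiable, and the *payoff density* $u_i:=p_i'$ is strictly decreasing.

This holds in [1], where each $p_i$ is strictly concave and twice continuously differentiable. The *social utility* is

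$$U(x):=\sum_{i\in\mathcal V}\,[p_i(x_i)-p_i(0)].$$

A state $x\in\mathcal S_\rho$ is a *Nash equilibrium* if

$$u_k(x_k)\ge u_l(x_l)\quad\text{whenever } x_k>0 \text{ and } l\in\mathcal N^k. \tag{1}$$

We denote the set of these states by $\mathcal{NE}_\rho$.

To describe the dynamics, let $\mathcal A$ contain both orientations of every edge. Outflows $\delta_{ij}\ge0$ on these arcs drive the state by

$$\dot x_i=\sum_{j\in\mathcal N^i}(\delta_{ji}-\delta_{ij}). \tag{2}$$

A *solution* is a differentiable curve $x:[0,\infty)\to\mathcal S_\rho$ satisfying (2). A *reallocation* of node $i$ is a family $d_{ij}\ge0$, $j\in\mathcal N^i\cup\{i\}$, with sum $x_i$. The three dynamics of [6] are as follows.

- *Stratified Smith dynamics (SSD):* $\delta_{ij}=\int_0^{x_i}[u_j(x_j)-u_i(s)]_+\,ds$.
- *Nodal best response dynamics (NBRD):* $\delta_{ij}=d_{ij}$, where the reallocation of each node $i$ maximizes $p_i(d_{ii})+\sum_{j\in\mathcal N^i}p_j(x_j+d_{ij})$.
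- *Network restricted payoff maximization (NRPM):* $\delta_{ij}=d_{ij}$, where the reallocations jointly maximize $U(z)$, with $z_j:=\sum_{i\in\mathcal N^j\cup\{j\}}d_{ij}$.

**Theorem 2.1** *(Convergence; [6], as restated in [1, Section II]).* Suppose that $\mathcal G$ is connected and each $p_i$ is strictly concave and twice continuously differentiable. Then each of SSD, NBRD and NRPM has a solution from every initial state in $\mathcal S_\rho$. This solution approaches $\mathcal{NE}_\rho$, and $U(x(t))$ converges. •

No proof below uses Theorem 2.1. It serves only to interpret our results as statements about steady states.

### A. Problem Setup

Our main task is to show that, on a quasi-concave hill, the local conditions (1) single out the maximizer of $U$. Our second task is to bound $U$ at the equilibrium limit points of a solution on a general graph.

## III. Unique Nash Equilibrium

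Following [1], we call $a_i:=u_i(0)$ the *maximum payoff density parameter* (MPDP) of node $i$. By (A1), $u_i(s)<a_i$ for every $s>0$.

**Definition 3.1** *(Quasi-concave hill or QCH [1]).* The graph $\mathcal G$ is a QCH if any two distinct nodes are joined by a path $\pi(1),\dots,\pi(n)$ such that $a_{\pi(m)}\ge\min\{a_{\pi(k)},a_{\pi(l)}\}$ whenever $k\le m\le l$. •

We use only the case $k=1$, $l=n$: any two distinct nodes $i,j$ of a QCH are joined by a path such that

$$a_v\ge\min\{a_i,a_j\}\quad\text{for every node } v \text{ on the path}. \tag{3}$$

**Theorem 3.2** *(A QCH has one Nash equilibrium; [1, Theorem 3.6]).* Let $\rho\ge0$, let (A1) hold and let $\mathcal G$ be a QCH. Then $\mathcal{NE}_\rho$ has exactly one element, and this element is the unique maximizer of $U$ on $\mathcal S_\rho$. •

The proof is in Appendix A.

**Remark 3.3** *(Comparison with the KKT proof).* The proof in [1] finds a common density $H$ on the occupied nodes and assigns the multiplier $H-a_j$ to each empty node $j$. Its non-negativity is inferred there from (1) and the common density. These facts cover only the empty nodes adjacent to an occupied one, and the others require a further use of the QCH hypothesis.

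For instance, take the path $1,2,3$ of [6, Example 3.6], with $u_1(s)=u_3(s)=-s$ and $u_2(s)=-5-s$. This path is not a QCH. The state $(1,0,0)$ satisfies (1) with $H=-1$, but $H-a_3<0$. Our proof needs no such additional case, since the far end of our path may be empty or occupied. •

**Remark 3.4** *(Common steady state).* On a QCH, every curve that approaches $\mathcal{NE}_\rho$ converges to the social optimum. Under the hypotheses of Theorem 2.1, this applies to SSD, NBRD and NRPM from every initial state. •

## IV. Bounds on the Steady State Social Utility

We now drop the assumption that $\mathcal G$ is a QCH and fix $x^0\in\mathcal S_\rho$. For $\mathcal B\subseteq\mathcal A$, let $\theta_i(\mathcal B)$ be the total initial mass of the nodes that reach $i$ in $(\mathcal V,\mathcal B)$. A *reduction step* deletes from $\mathcal B$ some arcs $(i,j)$ that satisfy

$$\theta_i(\mathcal B)=0\quad\text{or}\quad u_i(\theta_i(\mathcal B))\ge a_j. \tag{4}$$

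Let $\hat{\mathcal A}$ be obtained from $\mathcal A$ by finitely many such steps. Let $\hat{\mathcal V}$ be the set of nodes reached in $\hat{\mathcal A}$ from initially occupied nodes. The reduced graph of [1, Algorithm 1] has the form $(\hat{\mathcal V},\hat{\mathcal A})$.

Given a directed graph and a non-negative vector $b$ on its nodes, we call $w$ a *redistribution* of $b$ if some matrix $r\ge0$ has row sums $b$, has column sums $w$, and satisfies $r_{ij}=0$ unless $i$ reaches $j$. Let $\mathcal K$ be the compact set of redistributions of $x^0$ in $(\mathcal V,\hat{\mathcal A})$.

### A. Upper Bound on Steady State Social Utility

Define $U_{\max}:=\max_{w\in\mathcal K}U(w)$. This is problem $\mathbf P_4$ of [1].

**Theorem 4.1** *(Upper bound).* Let (A1) hold, and let $x(\cdot)$ be a solution of SSD, NBRD or NRPM from $x^0$. Then every limit point $\bar x$ of $x(t)$ as $t\to\infty$ lies in $\mathcal K$. In particular, $U(\bar x)\le U_{\max}$. •

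The proof is in Appendix B-1.

### B. Lower Bound on Steady State Social Utility

Partition $\hat{\mathcal V}$ into blocks $\mathcal W^1,\dots,\mathcal W^n$, each of which induces a QCH in $\mathcal G$. The maximal attractive component partitions of [1] have this property, because adding edges to a QCH leaves it a QCH. The *super graph* has an arc $(q,q')$ when some arc of $\hat{\mathcal A}$ goes from $\mathcal W^q$ to $\mathcal W^{q'}$. Let $f_q(s)$ be the largest social utility of a mass $s$ placed on $\mathcal W^q$.

Choose sets $\mathcal M^q\subseteq\mathcal W^q$, which will consist of empty nodes. If $\mathcal M^q=\varnothing$, let $c_q:=\rho$. Otherwise, let $\alpha_q:=\max_{j\in\mathcal M^q}a_j$ and

$$c_q:=\sum_{i\in\mathcal W^q\setminus\mathcal M^q}\sup\big(\{0\}\cup\{s\in[0,\rho]\mid u_i(s)\ge\alpha_q\}\big). \tag{5}$$

Let $U_{\min}$ be the infimum of $\sum_q f_q(\xi_q)$ over those redistributions $\xi$ of $(x^0_{\mathcal W^q})_q$ in the super graph that satisfy $\xi_q\le c_q$ for all $q$.

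When $\mathcal M^q$ consists of the nodes of $\mathcal W^q$ that are empty at every limit point, this is problem $\mathbf P_5$ of [1]. Here we read the last constraint of $\mathbf P_5$ as a bound on $\xi_q$. The summand in (5) is the term $u_i^{-1}(\alpha_q)$ of [1], truncated to $[0,\rho]$ so that it is always defined.

**Theorem 4.2** *(Lower bound).* In the setting of Theorem 4.1, let $\bar x$ be a limit point that lies in $\mathcal{NE}_\rho$ and vanishes on every $\mathcal M^q$. Then $U(\bar x)\ge U_{\min}$. •

The proof is in Appendix B-2.

**Remark 4.3** *(Steady state utility).* Under the hypotheses of Theorem 2.1, limit points exist by compactness, and each is a Nash equilibrium with utility $\lim_{t\to\infty}U(x(t))$. Hence, with the sets $\mathcal M^q$ of [1], all three dynamics satisfy

$$U_{\min}\le\lim_{t\to\infty}U(x(t))\le U_{\max}.$$

These are Theorems 4.3 and 4.15 of [1]. •

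## V. Conclusion

For strictly decreasing payoff densities, we proved that a quasi-concave hill has a single Nash equilibrium and that it is socially optimal. The proof locates one edge at which the density crosses a threshold. We also recovered the known bounds on the steady state social utility. A question for future work is whether a similar threshold argument applies when the payoff at a node depends on the mass at other nodes.

## Appendix

### A. Proof of the Result on Unique Nash Equilibrium

*Proof of Theorem 3.2.* The continuous function $U$ has a maximizer on the non-empty compact set $\mathcal S_\rho$. Every maximizer $x$ satisfies (1): if $x_k>0$ and $u_l(x_l)>u_k(x_k)$, then moving a small mass $\varepsilon$ from $k$ to $l$ would raise $U$ by $\varepsilon[u_l(x_l)-u_k(x_k)]+o(\varepsilon)>0$. It therefore suffices to show that there is at most one Nash equilibrium.

Suppose that $x\ne y$ are Nash equilibria. They have the same mass, so there are nodes $i,j$ with $x_i>y_i$ and $y_j>x_j$. Exchanging $(x,i)$ with $(y,j)$ if necessary, we may assume that $\lambda:=u_i(x_i)\le u_j(y_j)$. Since $x_i>0$ and $x_j<y_j$, (A1) gives

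$$\lambda<a_i\qquad\text{and}\qquad\lambda<u_j(x_j)\le a_j.$$

By (3), some path from $i$ to $j$ has all its MPDPs above $\lambda$. In the state $x$, the density along this path starts at $\lambda$ and ends above $\lambda$. So the path has consecutive nodes $k,l$ with

$$u_k(x_k)\le\lambda<u_l(x_l).$$

As $u_k(0)=a_k>\lambda$, we must have $x_k>0$. This contradicts (1). ∎

### B. Proofs of the Results on Bounds on Social Utility

*1) Proof of Theorem 4.1.* We first show, by induction on the reduction steps, that the outflows outside $\hat{\mathcal A}$ vanish at all times. Suppose that they vanish outside $\mathcal B$, as they do for $\mathcal B=\mathcal A$. For $T\subseteq\mathcal V$, let $T^-$ be the set of nodes that reach some node of $T$ in $\mathcal B$. No arc of $\mathcal B$ enters $T^-$ from outside, so (2) gives

$$x_T(t)\le x_{T^-}(t)\le x^0_{T^-}\qquad\text{for all }t\ge0. \tag{6}$$

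Taking $T=\{i\}$ shows that $x_i\le\theta_i(\mathcal B)$. For NRPM it also shows that $z_i\le\theta_i(\mathcal B)$, since $z_i$ is drawn from the current mass of $i$ and of its in-neighbors in $\mathcal B$.

Now suppose that $\delta_{ij}>0$ at some time. In each of the dynamics this forces $x_i>0$, so $\theta_i(\mathcal B)>0$. Moreover,

$$\begin{aligned}
&\text{for SSD:} && u_i(x_i)<u_j(x_j)\le a_j,\\
&\text{for NBRD:} && u_i(x_i)\le u_i(d_{ii})\le u_j(x_j+d_{ij})<a_j,\\
&\text{for NRPM:} && u_i(z_i)\le u_j(z_j)<a_j.
\end{aligned}$$

The first line holds because the integral defining $\delta_{ij}$ is positive. The other two hold because $d_{ij}>0$ and returning a small part of $d_{ij}$ to $d_{ii}$ cannot raise the objective. In every case $u_i(\theta_i(\mathcal B))<a_j$. Thus $(i,j)$ fails (4) and is not deleted, which completes the induction.

The supply–demand theorem [8] states the following. Let $b,w\ge0$ have equal sums, and let $R$ be a set of index pairs. A matrix $r\ge0$ supported on $R$, with row sums $b$ and column sums $w$, exists if and only if every set $T$ of columns satisfies $w_T\le b_{R^{-1}(T)}$. Here $R^{-1}(T)$ is the set of rows paired by $R$ with a column in $T$.

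For $b=x^0$, $w=x(t)$ and the reachability relation of $\hat{\mathcal A}$, this condition follows from (6). Hence $x(t)\in\mathcal K$ for all $t$. Since $\mathcal K$ is closed, $\bar x\in\mathcal K$. ∎

*2) Proof of Theorem 4.2.* Let $\xi_q:=\bar x_{\mathcal W^q}$. By Theorem 4.1, $\bar x$ is a redistribution of $x^0$ through some matrix $r$, so it vanishes outside $\hat{\mathcal V}$. Every directed path in $\hat{\mathcal A}$ from an initially occupied node stays in $\hat{\mathcal V}$ and projects to a walk in the super graph. Summing $r$ over pairs of blocks therefore shows that $\xi$ is a redistribution of $(x^0_{\mathcal W^q})_q$.

The restriction of $\bar x$ to $\mathcal W^q$ satisfies (1) on the QCH induced by that block. By Theorem 3.2, it maximizes the social utility of the mass $\xi_q$ on $\mathcal W^q$. Hence

$$U(\bar x)=\sum_q f_q(\xi_q).$$

It remains to check that $\xi_q\le c_q$. This is clear if $\mathcal M^q=\varnothing$. Otherwise, choose $j\in\mathcal M^q$ with $a_j=\alpha_q$. If $i\in\mathcal W^q$ and $\bar x_i>0$, then moving a small mass from $i$ to the empty node $j$ cannot improve the maximizer, so $u_i(\bar x_i)\ge\alpha_q$. Thus, for each $i\in\mathcal W^q\setminus\mathcal M^q$, the mass $\bar x_i$ is at most the corresponding summand in (5). Summing gives $\xi_q\le c_q$. So $\xi$ is feasible, and $U(\bar x)\ge U_{\min}$. ∎
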